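# The Optimal Stability of Witnesses for Robust Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how far the weights of an outlier-robust estimator must move when one of its $n$ input points in $\mathbb R^d$ is replaced. Kothari, Manurangsi and Velingker build private robust estimators from convex relaxations whose weights, called a *witness*, move by $\widetilde O(1/\sqrt n)$ in $\ell_1$. They suggest that a better potential function gives $\widetilde O(1/n)$. We show that the optimum is $\widetilde\Theta(\sqrt d/n)$ for witnesses of bounded second moments, $\widetilde\Theta(d/n)$ for witnesses of degree-2 hypercontractivity, and $\widetilde\Theta(d^{k/2}/n)$ for witnesses that control all degree-$k$ polynomials. If the second moment bound may be relaxed by a factor $C$, the optimum is $\widetilde\Theta((1+\sqrt d/C)/n)$.

The lower bound holds for every reweighting estimator, efficient or not, already on corrupted Gaussian samples. It comes from a fingerprinting identity for the weight of a single point. The trade-off in $C$ is attained by a deterministic polynomial-time filter that is stable on all inputs and never rejects.

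## 1 Introduction

This paper is about the weights that robust estimators assign to their input. Suppose an adversary chooses an $\eta$ fraction of the points $y_1,\dots,y_n\in\mathbb R^d$. Many of the estimators developed since [DKK+16, LRV16] look for weights that discard little mass and give the data a property of the clean distribution, such as bounded covariance or hypercontractivity. They then report the weighted moments. Kothari, Manurangsi and Velingker [KMV22] call such weights a *witness*.

Their route to differential privacy is to make the witness stable. They minimize a strongly convex potential at a privately selected outlier rate, so that replacing one point moves the normalized weights by $\widetilde O(1/\sqrt n)$ in $\ell_1$. This distance controls the change in every bounded statistic of the weighted data at once.

They remark that another potential improves the bound to $\widetilde O(1/n)$, and Alabi et al. [AKT+23] later report such a bound for an entropy potential. Stability $O(1/n)$ is known for simpler witnesses, which only bound pairwise distances [TCK+22] or leverage scores [BHS23]. It means that a change in one person's data affects the treatment of only a few others.

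**This work.** The results above concern particular constructions. We ask how stable *any* witness can be, and we know of no earlier lower bound beyond the trivial $\Omega(1/n)$. The answer is the square root of the number of parameters that the witness controls, divided by $n$. So the rate $1/\sqrt n$ is optimal when $n$ is close to the number of parameters. For larger $n$ it can be improved, but a polynomial dependence on $d$ remains.

### 1.1 Our Results

A dataset $Y$ is an *$\eta$-corruption* of $X$ if $y_i=x_i$ for at least $(1-\eta)n$ indices. Two datasets are *adjacent* if they differ at one index.

**Definition 1.1 (Weighting Rule).** A weighting rule maps $Y\in(\mathbb R^d)^n$ to $w(Y)\in[0,1]^n$, possibly using a random seed that the adversary does not see. Its local sensitivity is
$$\Delta(Y)=\sup_{Y'\text{ adjacent to }Y}\mathbb E\,\|w(Y)-w(Y')\|_1,$$
where both runs use the same seed. Its *sensitivity* is $\sup_Y\Delta(Y)$.

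We write $\bar w=w/\|w\|_1$. When $\|w\|_1\ge n/2$, sensitivity $\Delta$ gives stability $O(\Delta/n)$ for $\bar w$. Conversely, a probability vector with entries at most $2/n$ becomes such a weight vector after scaling by $n/2$. In these units the bound of [KMV22] is $\widetilde O(\sqrt n)$.

Our first result is the lower bound. Let $\mathcal N=\mathcal N(0,I_d)$.

**Theorem 1.2 (Witnesses Must Move).** *For every $k\in\mathbb N$ there is $c>0$ such that the following holds whenever $\eta\le1/2$ and $\ln n\le c\min\{d,\eta n\}$. Let $Y$ be an $\eta$-corruption of $n$ samples from $\mathcal N$, and let $\Delta\ge1$. Consider a rule such that, against every adversary, $\Delta(Y)\le\Delta$ with probability at least $1-n^{-4}$.*

**(a) Accuracy.** *Let $1\le\alpha\le c\eta d^{1/4}$. Suppose that against every adversary, with probability at least $9/10$, we have $\|w\|_1\ge n/2$ and $\|\sum_i\bar w_iy_i^{\otimes k}-\mathbb E_{\mathcal N}x^{\otimes k}\|_F\le\alpha$. Then*
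$$\Delta\ge c\,(\eta/\alpha)^2\,(d/\ln n)^{k/2}.$$

**(b) Witness.** *Let $1\le C\le c\eta\sqrt d$. Suppose that against every adversary, with probability at least $9/10$, we have $\|w\|_1\ge n/2$ and $\frac1n\sum_iw_if(y_i)^2\le C\,\mathbb E_{\mathcal N}f^2$ for all homogeneous polynomials $f$ of degree $k$. Then*
$$\Delta\ge c\,(\eta/C)\,(d/\ln n)^{k/2}.$$

**Discussion.** Take $\eta$ constant and $n=\mathrm{poly}(d)$. A weighted mean with constant error needs sensitivity $\widetilde\Omega(\sqrt d)$, and one with polylogarithmic sensitivity has error $\widetilde\Omega(d^{1/4})$. Weights that estimate the mean and covariance to constant Euclidean and Frobenius error need sensitivity $\widetilde\Omega(d)$. At $n=\widetilde\Theta(d^2)$ this is $\widetilde\Omega(\sqrt n)$.

Our second result is a matching algorithm. Define
$$\operatorname{dist}(Y)=\min\Big\{\sum_i(1-u_i)\;:\;u\in[0,1]^n,\ \tfrac1n\sum_iu_iy_iy_i^\top\preceq I\Big\}.$$

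**Theorem 1.3 (A Stable Filter).** *For every $C\ge1$ and $\eta\in[1/n,1/2]$ there is a deterministic rule, computable to any precision in polynomial time, with the following guarantees on every input.*

1. **Witness:** $\frac1n\sum_iw_iy_iy_i^\top\preceq CI$.
2. **Mass:** $\sum_i(1-w_i)\le6\max\{\eta n,\operatorname{dist}(Y)\}$.
3. **Stability:** $\Delta(Y)\le O\Big(\log\frac1\eta+\log(2C)\Big(1+\frac{\sqrt{d\log(1/\eta)}}{C}\Big)\Big)$.

The two theorems determine the whole trade-off.

**Corollary 1.4 (Optimal Trade-off).** *Let $\eta\le1/24$, $\eta n\ge d\ge2$ and $C\ge1$. Let $\Delta^*$ be the least sensitivity of a rule that, whenever $\operatorname{dist}(Y)\le\eta n$, returns weights with $\|w\|_1\ge(1-6\eta)n$ and $\frac1n\sum_iw_iy_iy_i^\top\preceq CI$. Then*
$$\Omega\Big(1+\frac{\sqrt{d/\log d}}{C}\Big)\le\Delta^*\le\Big(1+\frac{\sqrt d}{C}\Big)\operatorname{polylog}(d/\eta).$$

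**Higher degrees and unknown parameters.** Given a reference distribution, we can apply Theorem 1.3 to its orthonormal polynomials of degree at most $k$. This gives sensitivity $\widetilde O(d^{k/2})$ in polynomial time. The same bound is attainable in the affine-invariant setting of [KMV22], although our rule there is not efficient.

**Theorem 1.5 (Unknown Gaussians).** *For every $k$ there are $\eta_0,K>0$ such that the following holds for $\eta\le\eta_0$ and $n\ge n_0:=\lceil K(d^k\ln^{k+1}n+\eta^{-1}\ln n)\rceil$. There is a rule of sensitivity $O(\sqrt{n_0}+1/\eta)$ with this guarantee. Given an $\eta$-corrupted sample from any nondegenerate Gaussian $\mathcal D$, with probability at least $9/10$ it returns $w$ with $\|w\|_1\ge(1-6\eta)n$ and*
$$K^{-1}\,\mathbb E_{\mathcal D}f^2\le\frac1n\sum_iw_if(y_i)^2\le K\,\mathbb E_{\mathcal D}f^2\qquad\text{for all }f\text{ of degree at most }k.$$

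Thus Theorem 1.2(b) is tight for every $k$, up to logarithmic factors, when $\eta$ and $C$ are suitable constants. For $k=2$ these weights have certifiably hypercontractive degree-2 polynomials, the property used in [KMV22] for Frobenius error (Remark 6.3).

**Potential functions.** The scheme of [KMV22] has one rule $w^\tau$ for each outlier count $\tau$. It bounds the movement of $w^\tau$ by a function of the drop in the optimal potential between $\tau-1$ and $\tau+1$. These drops telescope, so their average over $\tau$ is $O(1)$. The next corollary covers every argument of this form.

**Corollary 1.6.** *Let $\{w^\tau\}$ be finitely many rules satisfying the same utility hypothesis, (a) or (b), of Theorem 1.2. Let $\Psi\ge1$ be concave and nondecreasing. Suppose that against every adversary, with probability at least $1-n^{-4}$, there are numbers $\mathrm{gap}_\tau(Y)\ge0$ with average at most $g$ such that each $w^\tau$ has local sensitivity at most $\Psi(\mathrm{gap}_\tau(Y))$. Then $\Psi(g)$ obeys the corresponding lower bound.*

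*Proof.* Choose $\tau$ uniformly as part of the seed, and apply Jensen's inequality and Theorem 1.2. ∎

In [KMV22], $\Psi(x)=O(\sqrt{n(1+x)})$. The corollary shows that no potential with polylogarithmic average drop achieves $\Psi(x)=(1+x)\operatorname{polylog}(n)$. This rules out an inequality of that kind as the source of the $\widetilde O(1/n)$ bounds in [KMV22, Section 2.5] and [AKT+23, Section 2.2], read as bounds on the $\ell_1$ distance between weights with no polynomial factor in $d$. We make no claim about the final theorems of those papers. In particular, private robust Gaussian estimation with $\widetilde O(d^2)$ samples is also proved in [HKMN23] by another method.

**What remains open.** Our lower bound concerns expected sensitivity. It does not cover stability conditioned on an arbitrary privately released value. Also, if the witness only needs certifiably subgaussian fourth moments, our bounds for Gaussian data are $\widetilde\Omega(\sqrt d)$ and $\widetilde O(d)$, and we do not know the exponent.

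### 1.2 Related Work

The closest positive results are FriendlyCore [TCK+22] and the stable estimators of Brown, Hopkins and Smith [BHS23] and Kuditipudi, Duchi and Haque [KDH23]. They remove points that are far from the rest, and Theorem 1.2 shows that the $O(1)$ sensitivity in [TCK+22, BHS23] cannot extend to spectral outliers. Recent lower bounds on the stability of estimators [IKMS26, CLB26] concern the estimate and not the weights. Sensitivity of combinatorial solutions is studied in [VY21].

Our lower bound adapts fingerprinting [BUV14, DSS+15], in its integration-by-parts form [CWZ23, PH24]. Our filter builds on the packing formulation of robust estimation [CDG19], matrix-valued outlier scores [DHL19] and spectral barriers [BSS12]. Its weights solve a fixed-point equation, as Lewis weights do [CP15]. Theorem 1.5 combines the potential argument of [KMV22] with averaging over thresholds [BHS23] and random partitioning [NRS07].

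## 2 Technical Overview

### 2.1 Why the Weights Must Move

Take $k=1$, and let the outliers be Gaussian points displaced by about $L\ll d^{1/4}$ along a hidden random direction. An outlier $y_j$ then looks like an inlier on its own, and a rule can recognize it only from its correlation with other outliers. Each inner product $\langle y_i,y_j\rangle$ carries signal $L^2$ against noise $\sqrt d$.

To change $w_j$ by a constant, the influences of the other points on $w_j$ must therefore add up to $\sqrt d/L^2$. Summing over $j$ and exchanging the order of summation, some point has total influence $\sqrt d/L^2$. We make this precise by differentiating the expected weight of $y_j$ with respect to its displacement.

### 2.2 A Barrier in Place of Outlier Rate Selection

Our filter gives each point a score $s_j$. The score is large if the point lies in a direction where the weighted second moment is near its limit. The weight is roughly $\min\{1,1/s_j\}$, and the self-consistent weights solve a convex program with a log-determinant barrier.

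A barrier of strength $\lambda$ discards about $\lambda d/C^2$ extra mass, so we can afford $\lambda=\eta nC^2/d$. Only about $\eta n$ weights respond to a perturbation. If deleting a point moved them by $1/\sqrt\lambda$ in $\ell_2$, Cauchy–Schwarz would give sensitivity $\sqrt d/C$.

### 2.3 Combining $\ell_1$ and $\ell_2$ Estimates

The direct $\ell_2$ estimate is $C/\sqrt\lambda$, which is too large by a factor $C$. The loss comes from a part of the Hessian with nonnegative entries and column sums at most one. We control that part in $\ell_1$ and the rest in $\ell_2$, and join the estimates using $\log C$ terms of a geometric series.

## 3 Preliminaries

We write $\|A\|_{1\to1}$ for the largest $\ell_1$ norm of a column of $A$. We use scalar Chernoff bounds, the Paley–Zygmund inequality, and the fact that entrywise products of positive semidefinite (PSD) matrices are PSD. We also use the following.

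**Fact 3.1 (Hypercontractivity [O'D14]).** If $f$ has degree at most $k$ and $q\ge2$, then $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ under a Gaussian measure.

**Fact 3.2 (Matrix Chernoff [Tro12]).** If $A_i$ are independent $D\times D$ matrices with $0\preceq A_i\preceq RI$ and $\sum_i\mathbb EA_i\preceq NI$, then $\Pr[\|\sum_iA_i\|\ge2N]\le De^{-N/(3R)}$.

**Fact 3.3 ([Ver18]).** An $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. For a class of VC dimension $V$, a sample of size $O((V+\log(1/\beta))/\epsilon^2)$ estimates all probabilities within $\epsilon$, with probability at least $1-\beta$.

**Fact 3.4 (see [KMV22]).** If $w$ minimizes $\|\cdot\|_2$ on a convex set containing $u$, then $\|u-w\|_2^2\le\|u\|_2^2-\|w\|_2^2$.

## 4 A Lower Bound for Every Weighting Rule

In this section we prove Theorem 1.2. Put $h=\lfloor d/k\rfloor$ and $\ell=\lceil\ln n\rceil$. For small enough $c$, the parameters $h$ and $\eta n$ are large, $\ell\le h$, and $e^{-\eta n/6}\le n^{-4}\le0.01$. Fix $L>0$ and let $\Theta=L/\sqrt h$.

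> **Planted Model.**
> 1. Draw $x_1,\dots,x_n\sim\mathcal N$. Split the first $kh$ coordinates of $x_i$ into blocks $a_i^1,\dots,a_i^{k-1},g_i\in\mathbb R^h$. Let $\psi_i=\bigotimes_{l<k}a_i^l/\|a_i^l\|$, with $\psi_i=1$ if $k=1$.
> 2. Draw a standard Gaussian matrix $Z\in\mathbb R^{h\times h^{k-1}}$.
> 3. Independently for each $i$, let $\theta_i=0$ with probability $1-\eta/2$, and otherwise draw $\theta_i$ uniformly from $[0,\Theta]$.
> 4. Form $y_i$ from $x_i$ by replacing $g_i$ with $b_i=g_i+\theta_iZ\psi_i$.

Consider the adversary that outputs $Y$ if at most $\eta n$ of the $\theta_i$ are nonzero, and outputs $X$ otherwise. The second case has probability at most $e^{-\eta n/6}$. So in the planted model the utility event has probability at least $0.89$, and $\Pr[\Delta(Y)>\Delta]\le2n^{-4}$.

### 4.1 A Fingerprinting Identity

Let $\Gamma_{ij}=\langle g_i,g_j\rangle\langle\psi_i,\psi_j\rangle$, and let $\mathbb E_\theta$ denote expectation with $\theta$ fixed.

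**Lemma 4.1.** *For every bounded measurable $F$,*
$$\frac{\partial}{\partial\theta_j}\mathbb E_\theta F(Y)=\mathbb E_\theta\Big[F(Y)\Big(\theta_j(\|g_j\|^2-h)+\sum_{i\ne j}\theta_i\Gamma_{ij}\Big)\Big].$$

*Proof.* Condition on all coordinates outside the blocks $b_i$. The density of $(Z,b_1,\dots,b_n)$ is a constant multiple of
$$\phi=\exp\Big(-\tfrac12\|Z\|_F^2-\tfrac12\sum_i\|g_i\|^2\Big),\qquad g_i=b_i-\theta_iZ\psi_i .$$
We have $\partial_{\theta_j}\phi=\langle g_j,Z\psi_j\rangle\phi$ and $\nabla_Z\phi=(-Z+\sum_i\theta_ig_i\psi_i^\top)\phi$. Since $\|\psi_j\|=1$, we also have $\operatorname{div}_Z(g_j\psi_j^\top)=-\theta_jh$. Hence
$$\operatorname{div}_Z(\phi\,g_j\psi_j^\top)=-\partial_{\theta_j}\phi+\Big(\theta_j(\|g_j\|^2-h)+\sum_{i\ne j}\theta_i\Gamma_{ij}\Big)\phi .$$
Multiply by $F(Y)$, which does not depend on $Z$ once the $b_i$ are fixed, and integrate. The left side vanishes. Gaussian decay justifies differentiating under the integral. ∎

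**Lemma 4.2.** *The variable $\Gamma=\max_{i\ne j}|\Gamma_{ij}|$ satisfies $\|\Gamma\|_2\le5h(\ell/h)^{k/2}$.*

*Proof.* We have $(2\ell-1)!!\le\ell^\ell$, so
$$\mathbb E\langle g_1,g_2\rangle^{2\ell}=(2\ell-1)!!\prod_{r<\ell}(h+2r)\le(3h\ell)^\ell .$$
The factor $\langle\psi_1,\psi_2\rangle$ is independent of this. It is a product of $k-1$ independent inner products of random unit vectors, each with $2\ell$-th moment $(2\ell-1)!!/\prod_{r<\ell}(h+2r)\le(\ell/h)^\ell$. Therefore
$$\|\Gamma\|_2\le\|\Gamma\|_{2\ell}\le n^{1/\ell}\|\Gamma_{12}\|_{2\ell}\le e\sqrt3\,h(\ell/h)^{k/2}.\qquad∎$$

### 4.2 Stable Rules Cannot See the Displacement

For $t\in[0,\Theta]$ let $u_j(t)=\mathbb E[w_j(Y)\mid\theta_j=t]$, and let $V_j=\int_0^\Theta|u_j'(t)|\,dt$.

**Lemma 4.3.** $\ \frac1n\sum_jV_j\le\varepsilon:=L^2\big(h^{-1/2}+5\Delta(\ell/h)^{k/2}\big)$.

*Proof.* Let $Y^{(i)}$ be $Y$ with $y_i$ replaced by $0$. It does not depend on $g_i$, and $\Gamma_{ij}$ is linear in $g_i$. So $\mathbb E_\theta[w_j(Y^{(i)})\Gamma_{ij}]=0$ for $i\ne j$. Subtract these terms in Lemma 4.1, and use $\mathbb E|\|g_j\|^2-h|\le\sqrt{2h}$, to get
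$$|u_j'(t)|\le t\sqrt{2h}+\sum_{i\ne j}\mathbb E\big[\theta_i\Gamma\,|w_j(Y)-w_j(Y^{(i)})|\ \big|\ \theta_j=t\big].$$
The variable $\theta_j$ has density $\eta/(2\Theta)$ on $(0,\Theta]$. Integrating over $t$, summing over $j$ and averaging over the seed gives
$$\sum_jV_j\le\frac{nL^2}{\sqrt h}+\frac{2\Theta}{\eta}\sum_i\mathbb E[\theta_i\Gamma\Delta(Y)].$$
Now $\theta_i$ is independent of $\Gamma$ and has mean $\eta\Theta/4$. Always $\Delta(Y)\le n$, so Cauchy–Schwarz on the event $\Delta(Y)>\Delta$ gives
$$\mathbb E[\theta_i\Gamma\Delta(Y)]\le\Big(\frac{\Delta\eta\Theta}{4}+\Theta n\sqrt{2n^{-4}}\Big)\|\Gamma\|_2\le\frac{\Delta\eta\Theta}{2}\|\Gamma\|_2 .$$
Apply Lemma 4.2 and $\Theta^2h=L^2$. ∎

### 4.3 Proof of Theorem 1.2

Take $L=2000\alpha/\eta$ in case (a), and $L^2=2\cdot10^5\,C/\eta$ in case (b). For small $c$ we have $L^2h^{-1/2}\le0.005$. It suffices to show $\varepsilon>0.01$, since then $\Delta\ge(h/\ell)^{k/2}/(1000L^2)$. Suppose instead that $\varepsilon\le0.01$.

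**A test polynomial.** For a point $y$ with blocks $a^1,\dots,a^{k-1},b$, define
$$f(y)=\langle b,Z(a^1\otimes\dots\otimes a^{k-1})\rangle/\|Z\|_F .$$
This is a multilinear form of degree $k$ whose coefficient vector has unit norm. So $\mathbb E_{\mathcal N}f=0$, $\mathbb E_{\mathcal N}f^2=1$, and $f(y)=\langle A,y^{\otimes k}\rangle$ for a tensor with $\|A\|_F=1$. Also,
$$\beta_j:=f(y_j)-f(x_j)=\theta_j\,\frac{\|Z\psi_j\|^2\prod_l\|a_j^l\|}{\|Z\|_F}\ge0 .$$
The fraction is independent of $\theta_j$, and its ratio to $\sqrt h$ tends to $1$ in probability as $h\to\infty$. Hence $\Pr[\beta_j<L/4\mid\theta_j\ge\Theta/2]\le0.01$.

**Displaced points keep their weight.** Let $J=\{j:\theta_j\ge\Theta/2\}$ and $\nu=\mathbb E|J|=\eta n/4$. Let $W$ be the total weight of those $j\in J$ with $\beta_j\ge L/4$.

Both $\mathbb E[w_j\mid j\in J]$ and $\mathbb Ew_j$ are averages of $u_j$, so they differ by at most $V_j$. Since $\mathbb E\|w\|_1\ge0.445n$, Lemma 4.3 gives
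$$\mathbb EW\ge(0.445-0.01-0.01)\nu=0.425\nu .$$
On the other hand, $W\le|J|$ and $\operatorname{Var}|J|\le\nu$, so
$$\mathbb EW\le0.1\nu+\nu\Pr[W\ge0.1\nu]+\sqrt\nu .$$
For $\nu\ge1600$, it follows that $W\ge\eta n/40$ with probability at least $0.3$.

**Putting things together.** By Markov's inequality, $\frac1n\sum_jf(x_j)^2\le100$ with probability at least $0.99$. This event, the utility event and the event $W\ge\eta n/40$ therefore hold together with positive probability. In case (a) we then have
$$\frac{\eta L}{160}\le\frac1n\sum_jw_j\beta_j\le\frac1n\sum_jw_jf(y_j)+\frac1n\sum_j|f(x_j)|\le\alpha+10 .$$
In case (b) we have
$$\frac{\eta L^2}{640}\le\frac1n\sum_jw_j\beta_j^2\le\frac2n\sum_jw_jf(y_j)^2+\frac2n\sum_jf(x_j)^2\le2C+200 .$$
Each contradicts the choice of $L$. ∎

## 5 An Optimally Stable Filter

In this section we prove Theorem 1.3 and Corollary 1.4. Let $p$ be the least even integer with $2^{1-p}\le\eta$, so $p=O(\log(1/\eta))$. Define
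$$\varphi(s)=(1+s^p)^{-1/p},\qquad U(w)=-\int_w^1(t^{-p}-1)^{1/p}\,dt .$$
Then $U'$ is the inverse of $\varphi:[0,\infty)\to(0,1]$. Put $\gamma=1-1/C$ and $v_j=y_j/\sqrt{Cn}$.

> **Algorithm 5.1 (Barrier Filter).**
>
> **Given:** Points $Y$ and parameters $C,\eta$.
>
> **Output:** Weights $w\in(0,1]^n$.
>
> **Operation:**
> 1. Let $m=\max\{\eta n,\operatorname{dist}(Y)\}$ and $\lambda=mC^2/d$.
> 2. With $S=\sum_jw_jv_jv_j^\top$, return the maximizer, subject to $S\prec I$, of
> $$\sum_jU(w_j)+\lambda\big(\ln\det(I-S)+\gamma\operatorname{tr}S\big).$$

To interpolate between datasets, we give the points multiplicities $c\in[0,1]^n$ and treat $m>0$ as a free parameter, with $\lambda=mC^2/d$. Set
$$S=\sum_jc_jw_jv_jv_j^\top,\qquad R=(I-S)^{-1},\qquad G=R-\gamma I,\qquad s_j=\lambda v_j^\top Gv_j .$$

**Lemma 5.2 (Fixed Point).** *The system $S\prec I$, $w_j=\varphi(s_j)$ for all $j$, has a unique solution, which is smooth in $(c,m)$. For $c=\mathbf 1$ it is the maximizer in Step 2. If $c_i=0$, its other coordinates do not depend on $y_i$.*

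*Proof.* Consider $\sum_jc_jU(w_j)+\lambda(\ln\det(I-S)+\gamma\operatorname{tr}S)$ as a function of those $w_j\in(0,1]$ with $c_j>0$. It is strictly concave. It tends to $-\infty$ as some $w_j\to0$ or as $I-S$ becomes singular. So it has a unique maximizer.

Its partial derivatives are $c_j(U'(w_j)-s_j)$. Since $U'(1)=0\le s_j$, the optimality conditions are exactly $w_j=\varphi(s_j)$. Coordinates with $c_j=0$ do not enter $S$ and are determined by the others.

The Jacobian of $w\mapsto w-\varphi(s)$ is $I+DM\operatorname{diag}(c)$. Here $D=\operatorname{diag}(-\varphi'(s_j))\succeq0$, and $M_{jl}=\lambda(v_j^\top Rv_l)^2$ is PSD. Its determinant is therefore at least $1$, and the implicit function theorem gives smoothness. ∎

From now on $w$ is this solution. Since $0\preceq S\prec I$,
$$G\succeq S+I/C\qquad\text{and}\qquad R\preceq CG. \tag{1}$$
Let $\sigma_j=w_js_j$, $q_j=c_j\sigma_j^{p-1}$ and $|q|=\sum_jq_j$. Direct calculation gives
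$$w_j^p+\sigma_j^p=1,\qquad\varphi'(s_j)=-\sigma_j^{p-1}w_j^2. \tag{2}$$
In particular, $\sigma_j\le1$ and $q_j\le c_j$.

### 5.1 Utility Analysis

**Lemma 5.3 (Discarded Mass).** *If $m\ge\eta n$, then $\sum_jc_j(1-w_j)\le3m+3\operatorname{dist}(Y)$. If also $\operatorname{dist}(Y)\le2m$, then $|q|\le28pm$.*

*Proof.* Let $u$ attain $\operatorname{dist}(Y)$, so that $\sum_jc_ju_jv_jv_j^\top\preceq I/C$. Then
$$\sum_jc_j(u_j-w_j)s_j\le\lambda\operatorname{tr}\big(G(I/C-S)\big).$$
An eigenvalue $t$ of $S$ contributes $(\frac t{1-t}+\frac1C)(\frac1C-t)$ to the trace. This is nonpositive if $t\ge1/C$. Otherwise $\frac{1/C-t}{1-t}\le\frac1C$, and the contribution is at most $1/C^2$. So the right side is at most $\lambda d/C^2=m$.

Writing $u_j-w_j=u_j(1-w_j)-(1-u_j)w_j$ and using $\sigma_j\le1$, we obtain
$$\sum_jc_ju_j(1-w_j)s_j\le m+\operatorname{dist}(Y).$$
There are two kinds of indices.

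- If $s_j\le1/2$, then $1-w_j\le\sigma_j^p\le\sigma_j^{p-1}\le2^{1-p}\le\eta$.
- If $s_j>1/2$, then $1-w_j\le(1-u_j)+2u_j(1-w_j)s_j$. Also $\sigma_j\ge s_j/(1+s_j)>1/3$, so $\sigma_j^{p-1}\le3(1-w_j^p)\le3p(1-w_j)$.

Summing the bounds on $1-w_j$ proves the first claim. Summing the bounds on $\sigma_j^{p-1}$ gives $|q|\le m+3p\cdot9m\le28pm$. ∎

### 5.2 Stability Analysis

Assume all $c_j>0$. Points with $y_j=0$ always have weight $1$ and affect nothing, so we drop them. Then every $q_j>0$ by (1). Put $z_j=\sqrt{w_j}\,v_j$, so that
$$S=\sum_jc_jz_jz_j^\top,\qquad\lambda z_j^\top Gz_j=\sigma_j\le1. \tag{3}$$
Define $Q=\operatorname{diag}(q)$, $H(j,l)=\lambda(z_j^\top Rz_l)^2$ and $T=(I+QH)^{-1}$.

Consider a smooth path of parameters $(c,m)$, and let $\xi_j=\frac{d}{dt}(c_jw_j)/w_j$. Since $\dot G=R\dot SR$, we have $w_j\dot s_j=(\dot m/m)\sigma_j+(H\xi)_j$. By (2), $\xi_j=\dot c_j-q_jw_j\dot s_j$. Hence
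$$\xi=T\dot c-(\dot m/m)\,TQ\sigma. \tag{4}$$

The following lemma is the core of the analysis.

**Lemma 5.4 (Response to a Perturbation).** *Let $\rho=\sqrt{|q|/\lambda}$ and $r=\lceil\log_2C\rceil$. Then $\|TQ\sigma\|_1\le|q|$ and $\|T\|_{1\to1}\le3(r+1)(1+\rho)$.*

*Proof.* Use the Euclidean norm $\|\xi\|_*^2=\xi^\top Q^{-1}\xi$, for which $\|\xi\|_1\le\sqrt{|q|}\,\|\xi\|_*$. In the associated inner product $QH$ is self-adjoint and PSD, so $T$ is a contraction. Since $\|Q\sigma\|_*^2\le|q|$, the first claim follows.

We next show that for any matrix $H'$ with $0\preceq H'\preceq H$,
$$\|TQH'e_i\|_*\le\tfrac12\sqrt{H'(i,i)}. \tag{5}$$
The vector $\zeta=TQH'e_i$ satisfies $(Q^{-1}+H)\zeta=H'e_i$. Thus
$$\|\zeta\|_*^2+\zeta^\top H\zeta=\zeta^\top H'e_i\le\zeta^\top H'\zeta+\tfrac14H'(i,i),$$
which gives (5). By (1) and (3), $H(i,i)\le C^2/\lambda$. Since $Te_i=e_i-TQHe_i$, we get the preliminary bound
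$$\|T\|_{1\to1}\le1+C\rho/2. \tag{6}$$

**Splitting the Hessian.** Using $R=\gamma I+G$, write $H=H_0+H_1+H_2$, where
$$H_0(j,l)=\lambda\gamma^2\langle z_j,z_l\rangle^2,\qquad H_1(j,l)=2\lambda\gamma\langle z_j,z_l\rangle\,z_j^\top Gz_l,\qquad H_2(j,l)=\lambda(z_j^\top Gz_l)^2 .$$
Each is PSD, as an entrywise product of Gram matrices. By (1) and (3),
$$\sum_jq_j\langle z_j,z_i\rangle^2\le z_i^\top Sz_i\le1/\lambda\qquad\text{and}\qquad\lambda|z_j^\top Gz_i|\le1. \tag{7}$$

**The parts $H_1$ and $H_2$.** By (7), $\|QH_1e_i\|_*^2=\sum_jq_jH_1(j,i)^2\le4/\lambda$. Also $H_2(i,i)\le1/\lambda$, so (5) gives $\|TQH_2e_i\|_*\le1/(2\sqrt\lambda)$. Therefore $E:=TQ(H_1+H_2)$ satisfies
$$\|E\|_{1\to1}\le\tfrac52\rho .$$

**The part $H_0$.** Let $P=QH_0$. Its entries are nonnegative, and (7) gives $\|P\|_{1\to1}\le1$. It is self-adjoint and PSD for $\|\cdot\|_*$, so its spectrum lies in $[0,1]$. Hence $I-P$ is a contraction for $\|\cdot\|_*$.

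Every entry of $H_0$ is at most $C^2/\lambda$, because $0\preceq H_0\preceq H$. So
$$\|Pe_i\|_*^2=\sum_jq_jH_0(j,i)^2\le C^2/\lambda .$$
Let $B=(I-P)/2$, so that $\|B\|_{1\to1}\le1$. Combining $(I-P)^r=I-\sum_{l<r}(I-P)^lP$ with (6) gives
$$\|TB^r\|_{1\to1}\le2^{-r}\big(1+C\rho/2+rC\rho\big)\le1+(r+1)\rho .$$

**Putting things together.** We have $T(I-B)=\frac12T(I+P)=\frac12(I-E)$. Multiplying on the right by $\sum_{l<r}B^l$ yields
$$T=\tfrac12(I-E)\sum_{l<r}B^l+TB^r .$$
So $\|T\|_{1\to1}\le\frac r2(1+\frac52\rho)+1+(r+1)\rho\le3(r+1)(1+\rho)$. ∎

### 5.3 Proof of Theorem 1.3

Item 1 follows from $S\prec I$, and item 2 follows from Lemma 5.3.

For item 3, let $Y,Y'$ differ at index $i$, and let $m,m'$ be their values in Step 1. Zeroing the $i$-th weight shows that $|\operatorname{dist}(Y)-\operatorname{dist}(Y')|\le1$, so $|m-m'|\le1$. Every $\tilde m$ between $m$ and $m'$ is at least $\eta n\ge1$, and both distances are at most $2\tilde m$. Thus, at all these parameter values, Lemma 5.3 gives $|q|\le28p\tilde m$ and $\rho\le\sqrt{28pd}/C$.

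We pass from $w(Y)$ to $w(Y')$ in three stages. Throughout, $|\dot w_j|\le|\xi_j|$ for $j\ne i$, because $c_j=1$.

1. On $Y$, move the parameter from $m$ to $m'$. By (4) and Lemma 5.4, the other weights move by at most $28p$ in total.
2. Lower $c_i$ from $1$ to $0$. They move by at most $3(r+1)(1+\sqrt{28pd}/C)$.
3. Replace $y_i$ by $y_i'$, which leaves them unchanged by Lemma 5.2. Then raise $c_i$ to $1$, at the same cost as in stage 2.

Coordinate $i$ contributes at most $1$. This proves item 3.

Finally, Step 1 is a semidefinite program. The objective in Step 2 is $1$-strongly concave, since $|\varphi'|\le1$, and has an explicit gradient. The ellipsoid method therefore approximates $w$ to any precision in polynomial time. Rounding the approximation downward preserves item 1 and adds an arbitrarily small error to items 2 and 3. ∎

### 5.4 Proof of Corollary 1.4

For the upper bound, apply Theorem 1.3 with $\min\{C,\sqrt d\}$ in place of $C$.

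For the lower bound, take a rule as in the statement, with sensitivity $\Delta$. On the all-zero input some point has expected weight at least $3/4$. Moving that point far away forces its weight toward $0$, so $\Delta\ge3/4$. We may therefore assume that $\sqrt d/C$ exceeds a large constant.

Let $N=24d$ and $t=\lfloor\eta n/d\rfloor$, so that $12\eta n\le tN\le n$. Given $N$ points, scale each by $\sqrt{n/(2tN)}$, repeat it $t$ times, and pad with zeros to obtain $Y$. Run the rule on $Y$, and give each original point the average weight of its copies. Changing an original point changes $t$ points of $Y$, and averaging divides by $t$. So the new rule has sensitivity at most $\Delta$.

Suppose the $N$ points are a $1/24$-corruption of a sample from $\mathcal N$. By Fact 3.3, the clean sample has second moment at most $2I$ with probability at least $9/10$. In that case $\operatorname{dist}(Y)\le td\le\eta n$. The new weights $w'$ then discard at most $6\eta n/t\le N/2$ mass. They also satisfy $\frac1N\sum_jw_j'y_jy_j^\top\preceq2CI$ on the original points. Theorem 1.2(b) with $k=1$ gives $\Delta=\Omega(\sqrt{d/\log d}/C)$. ∎

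## 6 Stable Witnesses for Unknown Gaussians

We now prove Theorem 1.5. Let $\kappa=9^{-k}/4$ and $\eta_0=\kappa/9$. All polynomials in this section have degree at most $k$. Call a dataset $X'$ of size $N$ *spread* if, for every $f$ and every index set $A$ with $|A|\ge(1-\kappa)N$,
$$\sum_{i\in A}f(x_i')^2\ge\frac\kappa8\sum_{i\le N}f(x_i')^2 .$$

For a block $Y$ of size $N$, let $\mathcal K_\tau(Y)$ be the convex hull of the indicators $\mathbf 1_A$ such that $|A|\ge N-\tau$ and $Y$ agrees on $A$ with some spread dataset. Let $w^\tau(Y)$ be its point of least Euclidean norm, or $0$ if it is empty.

The rule randomly partitions the indices into blocks of sizes between $n_0$ and $2n_0$. On a block of size $N$ it sets $t=\lceil2\eta N\rceil\le3\eta N$ and outputs $\frac1t\sum_{t<\tau\le2t}w^\tau$.

**Lemma 6.1 (Stability).** *This rule has sensitivity $O(\sqrt{n_0}+1/\eta)$.*

*Proof.* Only one block is affected, so let $Y,Y'$ be blocks differing at index $i$. The sets $\mathcal K_\tau$ increase with $\tau$. Zeroing coordinate $i$ maps $\mathcal K_\tau(Y)$ into $\mathcal K_{\tau+1}(Y')$, and the same holds with $Y,Y'$ exchanged. When $\mathcal K_\tau(Y)\ne\emptyset$, the potential $\mathrm{Pot}_\tau=\|w^\tau(Y)\|_2^2$ lies in $[N-2\tau,N]$, by Cauchy–Schwarz.

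Suppose $\mathcal K_{\tau-1}(Y)\ne\emptyset$, and let $\mathrm{gap}_\tau=\mathrm{Pot}_{\tau-1}-\mathrm{Pot}_{\tau+1}$. Consider $w^\tau(Y)$, and $w^\tau(Y')$ with coordinate $i$ zeroed. Both lie in $\mathcal K_{\tau+1}(Y)$ and have squared norm at most $\mathrm{Pot}_{\tau-1}$. By Fact 3.4, each is within Euclidean distance $\sqrt{\mathrm{gap}_\tau}$ of $w^{\tau+1}(Y)$. Thus
$$\|w^\tau(Y)-w^\tau(Y')\|_1\le1+2\sqrt{N\,\mathrm{gap}_\tau}.$$
These gaps telescope and sum to at most $4(2t+1)\le12t$.

If $\mathcal K_{\tau+1}(Y)=\emptyset$, both vectors are zero. At most two values of $\tau$ remain, and each contributes at most $N$. Averaging over $\tau$ gives the bound $1+2\sqrt{12N}+1/\eta$. ∎

**Lemma 6.2 (Good Blocks).** *For large enough $K$, with probability at least $9/10$, every block has at most $t$ corruptions and its clean points satisfy, for all $f$:*

1. $\frac1N\sum_if(x_i)^2\le2\,\mathbb E_{\mathcal D}f^2$;
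2. $f(x_i)^2\ge\frac14\mathbb E_{\mathcal D}f^2$ *for at least $2\kappa N$ indices.*

*Proof.* The partition is independent of the data, so a block has more than $2\eta N$ corruptions with probability at most $e^{-\eta N/3}$.

Let $\phi(x)\in\mathbb R^D$ list an orthonormal basis of the polynomials under $\mathcal D$, where $D=O(d^k)$. By Fact 3.1, $\|\phi(x)\|^2$ has $L^q$ norm at most $D(2q)^k$. Taking $q=\lceil3\ln n\rceil$ shows that it is $O(D\ln^kn)$ except with probability $n^{-3}$. Fact 3.2, applied to the matrices $\phi(x_i)\phi(x_i)^\top$ truncated at this level, gives item 1.

Paley–Zygmund and Fact 3.1 give $\Pr[f^2\ge\frac14\mathbb Ef^2]\ge\frac9{16}9^{-k}=\frac94\kappa$. These events are unions of two halfspaces in $\phi(x)$, so they have VC dimension $O(D)$. Fact 3.3 with $\epsilon=\kappa/4$ gives item 2.

For large $K$ each block fails with probability $O(n^{-2})$, and a union bound finishes the proof. ∎

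**Proof of Theorem 1.5.** Lemma 6.1 gives the sensitivity. Assume the event in Lemma 6.2 and fix a block. Items 1 and 2 imply that its clean dataset $X$ is spread, so $\mathcal K_\tau(Y)\ne\emptyset$ for $\tau\ge t$.

The output on the block is therefore a convex combination of indicators $\mathbf 1_A$. For each of them, $|A|\ge N-2t\ge(1-6\eta)N$, and $Y$ agrees on $A$ with a spread dataset $X'$. The datasets $X$, $X'$ and $Y$ all agree on a subset of $A$ of size at least $N-3t\ge(1-\kappa)N$. Using item 2 for the first inequality, and the spread of $X'$ with item 1 for the last, we get
$$\frac{\kappa N}4\,\mathbb E_{\mathcal D}f^2\le\sum_{i\in A}f(y_i)^2\le\sum_{i\le N}f(x_i')^2\le\frac{16N}\kappa\,\mathbb E_{\mathcal D}f^2 .$$
Take the convex combination and sum over blocks. ∎

**Remark 6.3.** Let $k=2$, and change coordinates so that $\mathcal D=\mathcal N$. Applying Theorem 1.5 to affine $f$ shows that the weighted mean and covariance satisfy $\|\hat\mu\|=O(1)$ and $\hat\Sigma\succeq\Omega(1)I$. For symmetric $Q$, the polynomial $(y-\hat\mu)^\top Q(y-\hat\mu)$ has Gaussian variance $2\|Q\|_F^2+4\|Q\hat\mu\|^2$. Its weighted variance is therefore $O(\|\hat\Sigma^{1/2}Q\hat\Sigma^{1/2}\|_F^2)$. This inequality is quadratic in $Q$, so it has a sum-of-squares proof. Substituting $Q=vv^\top$ also certifies subgaussian fourth moments.
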